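\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\INFIDA}{\textnormal{\textsc{INFIDA}}}
\newcommand{\DepRound}{\textnormal{\textsc{DepRound}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Inference Delivery Networks Revisited:\\ A Short Proof of the Optimality Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inference delivery network must decide which machine learning models each of its nodes hosts, without knowing future requests. Si Salem, Castellano, Neglia, Pianese, and Araldo proved that their policy \INFIDA{} does so with $(1-1/e)$-regret $O(\sqrt T)$ against an adversary. Their proof, like its later generalizations, goes through the regret theory of online convex optimization. In this paper, we give a self-contained proof of about one page that avoids this theory. The cost threshold that \INFIDA{} already computes yields an affine upper bound on the gain whose constant term is nonnegative. It is therefore enough to compare linear gains up to a multiplicative factor, which takes one chain of scalar inequalities. The algorithm is unchanged, the original bound is recovered for every learning rate, and the regret constant improves by a factor of at least $\sqrt{|\V||\M|}$ for $|\V|$ nodes and $|\M|$ models.
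\end{abstract}

\section{Introduction}

A trained machine learning model can answer queries near the users, where resources are scarce, or in a distant data center, where latency is high. Inference delivery networks (IDNs), proposed by Si Salem et al.~\cite{idn}, also use the tiers in between. Under their policy \INFIDA{}, each node maintains a fractional allocation of models, updates it multiplicatively, and rounds it at random. Their main result~\cite[Theorem~V.1]{idn} is that, over $T$ time slots, \INFIDA{} collects a $1-1/e$ fraction of the gain of the best static allocation, up to an additive term $A\sqrt T$.

The original proof uses fifteen lemmas and a general regret theorem for mirror descent. Much of the work lies in checking the hypotheses of that theorem. One computes a subdifferential, chooses a weighted norm, identifies its dual, proves a weighted Pinsker inequality, and bounds a Bregman divergence. These steps serve to bound the \emph{difference} between the optimal gain and the fractional gain of the policy.

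We bound the \emph{ratio} instead. The error made in one update is at most a small fraction of the fractional gain of the same slot, and seeing this requires no norm. Our contributions are the following.
\begin{enumerate}
\item[(1)] We prove the theorem from three short lemmas (Appendices~\ref{app:lemmas} and~\ref{app:proof}). The proof uses elementary calculus and probability, and invokes no result from~\cite{idn} or from the literature on learning or rounding.
\item[(2)] We obtain, from the same argument, a multiplicative guarantee whose additive term does not depend on $T$. It implies the original bound, with a smaller constant (Sec.~\ref{sec:guarantees}).
\end{enumerate}

\section{Related Work}

The analysis in~\cite{idn} combines the mirror descent bound of~\cite[Theorem~4.2]{bubeck}, a weighted form of the Goemans--Williamson inequality~\cite{gw}, and the correlation properties of \DepRound~\cite{byrka}. The simplest later treatment that we know is the reduction of Si Salem et al.~\cite{raoco} from online maximization of weighted threshold potentials to online convex optimization, which is also used in~\cite{twostage}. The reduction itself is short, but it takes a regret bound and a rounding inequality as inputs. These are supplied there for matroids, by standard regret theorems and by~\cite{gw,cvz}. To apply it to \INFIDA{}, one must still justify the subgradient formula, analyze the size-weighted mirror map, and treat rounding under knapsack constraints. Nikolaou and Terzi~\cite{nt} recently gave a short reduction to online linear optimization, but for a different algorithm under a cardinality constraint.

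Multiplicative guarantees for multiplicative updates are classical~\cite{fs}, and Warmuth and Kuzmin~\cite{wk} extended them to capped weights. For linear gains, Nie et al.~\cite{nkw} state the resulting regret bound $\sqrt{2kG\log(n/k)}$ for choosing $k$ of $n$ items when the optimal gain is at most $G$. Our Lemma~\ref{lem:update} is a size-weighted form of this argument. The idea that such first-order bounds sharpen online submodular maximization is due to Harvey et al.~\cite{hls}, who used it for other algorithms.

Reading a supergradient from the dual prices of a routing problem is familiar in online caching~\cite{paschos}, and Lemma~\ref{lem:affine} is an explicit case. Eq.~\eqref{eq:layers} below is an integral form of~\cite[Lemma~III.1]{idn}. Lemma~\ref{lem:round} uses the same product as~\cite{idn}, handled by the pipage argument of Ageev and Sviridenko~\cite{as} in its randomized form~\cite{srinivasan,ho}. We do not claim these tools as new. Our contribution is the observation that the multiplicative bound passes directly to the nonlinear gain of an IDN, which removes the convex-analytic part of the proof.

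\section{Inference System Model}

We restate the model of~\cite[Sec.~III]{idn}, with a single index for node--model pairs.

\subsection{Nodes and Models}

The nodes in $\V$ host models from a catalog $\M$. Some node--model pairs are \emph{repository models}, which are always deployed. Let $J$ be the set of the other pairs, and $J_v$ the set of those at node $v$. Pair $j$ has size $s_j\in[s_{\min},s_{\max}]$, where $s_{\min}>0$, and we put $S_v=\sum_{j\in J_v}s_j$. Let $b_v$ be the budget left at $v$ by its repository models, reduced to $S_v$ if it is larger. Nodes with $b_v=0$ have nothing to decide, so we omit them from $J$ and from sums over $v$. The integral and fractional allocations are
\[
\X=\Big\{x\in\{0,1\}^J:\sum_{j\in J_v}s_jx_j\le b_v\ \ \forall v\Big\},\qquad
\Y=\Big\{y\in[0,1]^J:\sum_{j\in J_v}s_jy_j=b_v\ \ \forall v\Big\}.
\]

\subsection{Requests, Costs, and Capacities}

A request type $\rho$ consists of a task and a routing path. Serving one such request with pair $j$ costs $c_{\rho j}$, where $c_{\rho j}=\infty$ if $j$ is off the path or unsuited to the task. Serving it with the cheapest suitable repository model on the path costs $\bar c_\rho$. The constant $\Delta_C\ge0$ is an upper bound on all the savings $\bar c_\rho-c_{\rho j}$.

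In slot $t$, an adversary chooses the number $r^t_\rho$ of requests of each type and the capacity $l^t_{\rho j}$ that pair $j$ can offer to that type. At most $R$ types have $r_\rho^t>0$, and sums over $\rho$ range over these types. A repository model can serve the whole batch, and no model has capacity above $L_{\max}$. The only constraints we use are therefore\footnote{As stipulated in Secs.~III-A and III-D of~\cite{idn}, and as used in its Lemma~F.6, neither the policy nor the adversary can reduce the availability of a repository model. The displayed definitions of the fractional set and of the adversary's set in~\cite{idn} leave this implicit. If nodes also keep formal coordinates for their repository models, add these to $J$ with $c_{\rho j}=\infty$ and do not deduct their sizes from the budget. The proof is then unchanged.}
\begin{equation}\label{eq:capacity}
0\le l^t_{\rho j}\le r^t_\rho\le L_{\max}.
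\end{equation}

\subsection{Allocation Gain}

Under an allocation $y\in[0,1]^J$, the requests of type $\rho$ fill the models in order of increasing cost. Pair $j$ takes at most $l^t_{\rho j}y_j$ of them, and the repository takes all those that reach it. The \emph{gain} $G_t(y)$ is the cost saved with respect to serving every request at its repository.

The capacity available at cost at most $\tau$ is
\[
N^t_\rho(\tau,y)=\sum_{j:\,c_{\rho j}\le\tau}l^t_{\rho j}\,y_j\qquad(\tau<\bar c_\rho),
\]
so exactly $\min\{r^t_\rho,N^t_\rho(\tau,y)\}$ requests are served at cost at most $\tau$. A request served at cost $c$ saves the length of the interval $[c,\bar c_\rho)$. Adding up these lengths gives
\begin{equation}\label{eq:layers}
G_t(y)=\sum_\rho\int_{-\infty}^{\bar c_\rho}\min\{r^t_\rho,\,N^t_\rho(\tau,y)\}\,d\tau .
\end{equation}

\section{The \INFIDA{} Algorithm}

The policy of~\cite[Algorithm~1]{idn} keeps a fractional state $y_t\in\Y$ and deploys a random rounding $x_t$ of it. It starts from $y_{1,j}=b_v/S_v$ for $j\in J_v$.

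\subsection{Update Direction}

Let $\tau^t_\rho\le\bar c_\rho$ be the cost of the \emph{worst needed model}, the most expensive model that receives requests of type $\rho$ under $y_t$. With $z^+=\max\{z,0\}$, the direction of~\cite[Sec.~IV-B]{idn} is
\begin{equation}\label{eq:g}
g_{t,j}=\sum_\rho l^t_{\rho j}\,(\tau^t_\rho-c_{\rho j})^+ .
\end{equation}
Put $\Gamma=RL_{\max}\Delta_C$. No request saves more than $\Delta_C$, so~\eqref{eq:capacity} gives
\begin{equation}\label{eq:bounds}
0\le g_{t,j}\le\Gamma\qquad\text{and}\qquad 0\le G_t\le\Gamma .
\end{equation}

\subsection{State Computation}

Given a learning rate $\eta>0$, the policy takes a multiplicative step and projects it onto $\Y$:
\begin{equation}\label{eq:update}
h_{t,j}=y_{t,j}\,e^{\eta g_{t,j}/s_j},\qquad
y_{t+1}=\argmin_{w\in\Y}\ \sum_j s_j\Big(w_j\log\frac{w_j}{h_{t,j}}-w_j\Big).
\end{equation}
This is the mirror step for the map $\sum_js_jy_j\log y_j$, written out. The minimization splits across nodes. Its solution is unique and has positive coordinates, because $w\log w$ is strictly convex with slope $-\infty$ at $0$, and $\Y$ contains the positive point $y_1$.

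\subsection{State Rounding}

Each node independently applies \DepRound~\cite{byrka} to its part of $w=y_t$. While it has two fractional coordinates $i$ and $j$, it considers the segment of $[0,1]^2$ on which $s_iw_i+s_jw_j$ keeps its current value. It moves $(w_i,w_j)$ to one of the two ends, with probabilities that make the mean displacement zero. A last fractional coordinate $w_j$ becomes $1$ with probability $w_j$, and $0$ otherwise. The result is $x_t$. As in~\cite[Sec.~IV-C]{idn}, the last step may exceed the budget of a node by at most the size of one model.

\section{Theoretical Guarantees}\label{sec:guarantees}

Let $\psi=1-1/e$. Following~\cite{idn}, define
\[
\psi\text{-}\mathrm{Regret}_T=\sup\Big\{\psi\max_{x\in\X}\sum_{t=1}^TG_t(x)-\E\sum_{t=1}^TG_t(x_t)\Big\},
\]
where the supremum is over all sequences of requests and capacities, and the expectation is over the rounding. Put
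\[
D=\sum_v b_v\log\frac{S_v}{b_v},\qquad \varepsilon=\frac{\eta\,\Gamma}{2s_{\min}} .
\]
We assume $D,\Gamma>0$. Otherwise every pair is always deployed or every gain is zero, and the regret is at most $0$.

\begin{theorem}\label{thm:main}
For every $\eta>0$, every sequence of requests and capacities, and every $x\in\X$, \INFIDA{} satisfies
\begin{equation}\label{eq:main}
\E\sum_{t=1}^TG_t(x_t)\ \ge\ \psi\Big((1-\varepsilon)\sum_{t=1}^TG_t(x)-\frac D\eta\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:regret}
\psi\text{-}\mathrm{Regret}_T\le\psi\Big(\frac D\eta+\frac{\eta\,\Gamma^2T}{2s_{\min}}\Big).
\end{equation}
In particular, the learning rate $\eta=\Gamma^{-1}\sqrt{2s_{\min}D/T}$ gives
\[
(1-1/e)\text{-}\mathrm{Regret}_T\le A\sqrt T,\qquad A=\psi\,RL_{\max}\Delta_C\sqrt{2D/s_{\min}} .
\]
\end{theorem}

The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:proof}. It has three steps. Cutting the integral~\eqref{eq:layers} at $\tau^t_\rho$ bounds $G_t$ by $p_t+\ip{g_t}{\cdot}$, with $p_t\ge0$ and equality at $y_t$. The states $y_t$ collect all of the constant part and, up to $D/\eta$, a $1-\varepsilon$ fraction of the best linear part. Rounding then keeps a $\psi$ fraction of each integrand. Table~\ref{tab:compare} shows what these steps replace.

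\begin{table}[ht]
\centering
\caption{The two proofs. Numbering refers to the version of~\cite{idn} with Appendices A--H.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & In~\cite{idn} & Here\\
\midrule
Form of the gain & Lemmas III.1, C.1, C.2, F.6 & Eq.~\eqref{eq:layers}\\
Linearization & Lemmas E.1, F.1, subdifferential calculus & Lemma~\ref{lem:affine}\\
Strong convexity and dual norm & Lemmas F.2, F.4 & not needed\\
Fractional guarantee & Lemmas F.3, F.5, and \cite[Theorem~4.2]{bubeck} & Eq.~\eqref{eq:bounds}, Lemma~\ref{lem:update}\\
Rounding & Lemmas F.7--F.11, and \cite[Lemma~2.1]{byrka} & Lemma~\ref{lem:round}\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:main} contains~\cite[Theorem~V.1]{idn}, including its explicit constant. In our notation, the bound of~\cite[Appendix~G]{idn} is
\[
\psi\Big(\frac{D_{\max}}\eta+\kappa\,\frac{\eta\,\Gamma^2T}{2s_{\min}}\Big),\qquad
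\kappa=|\V||\M|\frac{s_{\max}}{s_{\min}}\ge1 .
\]
Here $D_{\max}$ is defined like $D$, with the total size of the repository models at $v$ added to both $b_v$ and $S_v$. Since $b\log(1+c/b)$ is nondecreasing in $b$ for $c\ge0$, we have $D\le D_{\max}$. Thus~\eqref{eq:regret} is at least as strong for every $\eta$, including the rate chosen in~\cite{idn}. When each bound is tuned, the constant $A$ improves by a factor of at least $\sqrt\kappa$. This factor is about $550$ for the larger network simulated in~\cite{idn}, which has $36$ nodes and $600$ models with sizes from $112$ to $1577$~MB.

\section{Conclusions}

We proved the regret guarantee of \INFIDA{} directly from its update and rounding rules. The affine bound on the gain has a nonnegative constant term, so the error of each update can be charged to the gain of the policy itself. This makes norms and strong convexity unnecessary, and it removes the factor $\sqrt\kappa$ from the original constant.

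\appendices

\section{Supporting Lemmas}\label{app:lemmas}

Fix a sequence of requests and capacities. The states $y_t$ are then deterministic.

\subsection{Affine Bound on the Gain}

\begin{lemma}\label{lem:affine}
Let $p_t=\sum_\rho r^t_\rho(\bar c_\rho-\tau^t_\rho)\ge0$. Then $G_t(u)\le p_t+\ip{g_t}{u}$ for all $u\in[0,1]^J$, with equality at $u=y_t$.
\end{lemma}

\begin{proof}
In~\eqref{eq:layers}, bound the minimum by $N^t_\rho(\tau,u)$ for $\tau<\tau^t_\rho$, and by $r^t_\rho$ for $\tau^t_\rho\le\tau<\bar c_\rho$. The two pieces integrate to $\sum_jl^t_{\rho j}(\tau^t_\rho-c_{\rho j})^+u_j$ and $r^t_\rho(\bar c_\rho-\tau^t_\rho)$. Summing over $\rho$ gives the inequality. At $u=y_t$ both bounds are exact, because $\tau^t_\rho$ is the cost at which the batch becomes fully served.
\end{proof}

\subsection{Multiplicative Bound for the Update}

\begin{lemma}\label{lem:update}
If $\varepsilon<1$, then every $u\in\Y$ satisfies
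\[
\sum_{t=1}^T\ip{g_t}{u}\le\frac1{1-\varepsilon}\sum_{t=1}^T\ip{g_t}{y_t}+\frac D\eta .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:bounds}, each exponent $z=\eta g_{t,j}/s_j$ lies in $[0,2\varepsilon]$. The trapezoid bound for the convex function $\exp$ gives $e^z-1\le\frac z2(1+e^z)\le z+\varepsilon(e^z-1)$, that is,
\begin{equation}\label{eq:exp}
e^z-1\le \frac{z}{1-\varepsilon}.
\end{equation}
Write $y,h,y'$ for $y_t,h_t,y_{t+1}$. Then
\begin{equation}\label{eq:chain}
\sum_js_ju_j\log\frac{h_j}{y'_j}
\ \le\ \sum_js_jy'_j\log\frac{h_j}{y'_j}
\ \le\ \sum_js_j(h_j-y'_j)
\ =\ \sum_js_j(h_j-y_j)
\ \le\ \frac{\eta\ip{g_t}{y_t}}{1-\varepsilon}.
\end{equation}
The first step says that the objective in~\eqref{eq:update} has a nonnegative derivative at its minimizer $y'$ in the direction $u-y'$. The second is $\log a\le a-1$. The third holds because $y$ and $y'$ both fill the budgets. The last is~\eqref{eq:exp}.

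The left side of~\eqref{eq:chain} equals $\eta\ip{g_t}{u}-\sum_js_ju_j\log(y_{t+1,j}/y_{t,j})$. When we sum over $t$, the logarithms telescope to
\[
\sum_js_ju_j\log\frac{y_{T+1,j}}{y_{1,j}}\le\sum_v\sum_{j\in J_v}s_ju_j\log\frac{S_v}{b_v}=D,
\]
since $y_{T+1,j}\le1$. Dividing by $\eta$ gives the claim.
\end{proof}

\subsection{Rounding Bound}

\begin{lemma}\label{lem:round}
For every $t$, $\E\,G_t(x_t)\ge\psi\,G_t(y_t)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:capacity}, each integrand in~\eqref{eq:layers} has the form $r^t_\rho\min\{1,\ip{a}{\cdot}\}$ with $a\in[0,1]^J$. It suffices to treat one such $a$. Let $Q(w)=\prod_j(1-a_jw_j)$, and let the nodes round one after another. A step $\delta$ of \DepRound{} on coordinates $i,j$ gives
\[
Q(w+\delta)=Q(w)+\ip{\nabla Q(w)}{\delta}+a_ia_j\,\delta_i\delta_j\prod_{k\ne i,j}(1-a_kw_k).
\]
Given the past, the linear term has mean zero. The last term is at most zero, because $s_i\delta_i+s_j\delta_j=0$, and it is absent in a step on one coordinate. Hence $\E\,Q(x_t)\le Q(y_t)$. With $\mu=\min\{1,\ip{a}{y_t}\}$, we obtain
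\[
\E\min\{1,\ip{a}{x_t}\}\ \ge\ 1-\E\,Q(x_t)\ \ge\ 1-Q(y_t)\ \ge\ 1-e^{-\mu}\ \ge\ \psi\mu .
\]
The first step is the union bound, the third uses $1-z\le e^{-z}$, and the last is the concavity of $1-e^{-\mu}$ on $[0,1]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
If $\varepsilon\ge1$, then~\eqref{eq:main} holds because gains are nonnegative. Otherwise, raise coordinates of $x$ until every budget is full, obtaining $u\in\Y$ with $u\ge x$. Since $g_t\ge0$ and $p_t\ge0$, Lemmas~\ref{lem:affine} and~\ref{lem:update} give
\[
(1-\varepsilon)\sum_tG_t(x)
\ \le\ \sum_tp_t+(1-\varepsilon)\sum_t\ip{g_t}{u}
\ \le\ \sum_t\big(p_t+\ip{g_t}{y_t}\big)+\frac D\eta
\ =\ \sum_tG_t(y_t)+\frac D\eta .
\]
Multiplying by $\psi$ and applying Lemma~\ref{lem:round} proves~\eqref{eq:main}. By~\eqref{eq:bounds}, $\sum_tG_t(x)\le\Gamma T$, so the regret is at most $\psi(D/\eta+\varepsilon\Gamma T)$, which is~\eqref{eq:regret}. The stated learning rate makes the two terms equal and gives $A\sqrt T$.
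\end{proof}

\end{document}
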